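# Determinization of stochastically monotone probabilistic WSTS with an isolated cut-point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faure, Finkel, Fougea and Ye identified stochastic monotonicity as a source of decisiveness in probabilistic well-structured transition systems (pWSTS). We ask how much a stochastically monotone system gains from being random. We let it read a word, each letter selecting a stochastically monotone kernel on a countable well-quasi-order. We assume that its probability of ending in an upward-closed set separates all accepted words from all rejected ones by a gap $\delta>0$. We measure a well-quasi-order by its *dimension*, the leading exponent of its maximal order type, so that $d$ counters have dimension $d$.

We prove that every such system of dimension $d$ is equivalent to a deterministic WSTS of dimension at most $\lfloor d/\delta\rfloor$, and that this bound is attained for all $d$ and $\delta$. More generally, dimension $\omega^\gamma c$ becomes at most $\omega^\gamma\lfloor c/\delta\rfloor$. The proof shows that distributions over any countable well-quasi-order are approximately well-quasi-ordered by stochastic dominance, with a sharp ordinal bound. As a consequence, universality is decidable for effective systems whose cut-point and gap are given. For $d$ counters that grow by at most one per step, the worst-case length of a shortest rejected word lies at level $\lfloor d/\delta\rfloor+O(1)$ of the fast-growing hierarchy.

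## 1 Introduction

**General context.** A well-structured transition system (WSTS) has a well-quasi-ordered state set and a monotone transition relation [9]. Faure, Finkel, Fougea and Ye [6] call a Markov chain a pWSTS when its underlying transition system is a WSTS. They show that the *stochastically monotone* ones, which include multi-type Galton–Watson processes, are decisive with respect to all upward-closed sets.

They also remark that, in such a system, stochastic dominance is a well-quasi-order (wqo) on the one-step distributions $P(x)$. This fails for arbitrary distributions: on two states $0<1$, the Bernoulli laws of parameter $1/n$ decrease forever. A random system can therefore store information in its distribution that no single state could hold. We determine how much of this information can be used.

**Related work and gap.** Previous work on pWSTS and on the related model of Aspnes concerns reachability probabilities, exploration horizons and hitting times [3, 6, 7]. For finite automata, our question is answered by Rabin's theorem [13]: a probabilistic automaton with an isolated cut-point has an equivalent deterministic finite automaton, of at most exponential size. The proof uses the compactness of a finite-dimensional simplex, which is lost over an infinite state set.

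For WSTS, the cost of removing *nondeterminism* has been studied. Czerwiński et al. [4] show that finitely branching WSTS can be determinized, while some infinitely branching ones cannot. They characterize the languages of deterministic WSTS by their Nerode quasi-order, and we use this characterization. Determinization goes through the finitary powerset, whose maximal order type can be exponential in that of the original wqo [1]. To our knowledge, the corresponding questions for randomness have not been considered.

Two of our tools have antecedents elsewhere. The one-sided distance that we use, and its contraction by monotone kernels, appear in the work of Kamihigashi and Stachurski [11]. Expressions of the form $\omega^\gamma\lfloor c/\varepsilon\rfloor$ occur in Banach space theory, in the computation of $\varepsilon$-Szlenk indices of spaces of continuous functions on countable ordinals [2]. There too one follows mass as it descends through ordinal ranks, and our Lemma 11 is an order-theoretic counterpart of that idea.

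**Determinization Problem.** Suppose that a stochastically monotone system recognizes a language with gap $\delta$. Does some deterministic WSTS recognize the same language, and how large must its dimension be?

**Contributions.**

(i) Over any countable wqo, every infinite sequence of distributions contains a term that is dominated, up to error $\delta$, by a later one. If the wqo has dimension at most $\omega^\gamma c$, this approximate order has dimension at most $\omega^\gamma\lfloor c/\delta\rfloor$, and the bound is sharp (Theorem 12, Proposition 13).

(ii) We deduce a Rabin theorem for WSTS with the same bound (Theorem 15). It allows infinite branching and arbitrary real probabilities. It is optimal for counters and for lossy channels, for every $\delta\in(0,1]$ (Proposition 16). The deterministic system is built over an abstract wqo, and we do not claim that it is effective.

(iii) The theorem fails for pWSTS that are not stochastically monotone. Moreover, two nondeterministic counters recognize a language that no stochastically monotone system of finite dimension recognizes with a positive gap (Proposition 18).

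(iv) Universality is decidable for effective systems with a given cut-point and gap (Theorem 19). For $d$ counters with unit increments, put $D=\lfloor d/\delta\rfloor$. Shortest rejected words are bounded by a function in the fast-growing class $\mathfrak F_{D+2}$ and, when $D\ge4$, by none in $\mathfrak F_{D-3}$ (Theorem 20).

**Roadmap.** Section 2 fixes notation and Section 3 defines the model. Section 4 contains the main argument, on distributions over a wqo. Section 5 applies it to determinization and universality, and Section 6 concludes.

## 2 Preliminaries

Throughout, $(S,\le)$ is a non-empty countable wqo, $\uparrow x=\{y\mid x\le y\}$, and $0<\delta\le1$. Products of quasi-orders are ordered componentwise.

### 2.1 Bad Sequences and Dimension

Let $\sqsubseteq$ be a reflexive relation on a set $X$, not necessarily transitive. A sequence $(x_i)$ is *bad* if there is no $i<j$ with $x_i\sqsubseteq x_j$. For $a\in A\subseteq X$, put $A/a=\{b\in A\mid a\not\sqsubseteq b\}$. If $A$ contains no infinite bad sequence, the rank of its tree of bad sequences is the ordinal
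$$o(A)=\sup_{a\in A}\big(o(A/a)+1\big),\qquad o(\emptyset)=0 .$$
Otherwise we set $o(A)=\infty$, which is larger than every ordinal.

The *dimension* $\dim A$ is the ordinal $\beta$ such that $\omega^\beta\le o(A)<\omega^{\beta+1}$. We set $\dim\emptyset=-1$, and $\dim A=\infty$ when $o(A)=\infty$.

We use the following classical facts [5, 12].

- For a wqo $S$, the ordinal $o(S)$ is the order type of some linear extension of $S$, after identifying equivalent elements.
- For wqos, $o(S\times T)$ is the natural product of $o(S)$ and $o(T)$.
- For a finite non-empty alphabet $\Gamma$ and the subword order, $o(\Gamma^*)=\omega^{\omega^{|\Gamma|-1}}$.

Thus $\dim\mathbb N^d=d$ and $\dim(\Gamma^*)^c=\omega^{|\Gamma|-1}c$.

**Lemma 1.**

(a) *If $\varphi:A\to A'$ is such that $\varphi(a)\sqsubseteq'\varphi(b)$ implies $a\sqsubseteq b$, then $o(A)\le o(A')$.*

(b) $\dim(A\cup B)=\max(\dim A,\dim B)$.

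(c) *If $\xi$ is an ordinal and $\dim A\ge\xi+1$, then $\dim(A/a)\ge\xi$ for some $a\in A$.*

*Proof.* (a) The map $\varphi$ sends bad sequences to bad sequences, preserving prefixes and length.

(b) The inequality $\ge$ follows from (a). An infinite bad sequence in $A\cup B$ has an infinite subsequence in $A$ or in $B$. If there is none, then $o(A\cup B)$ is at most the natural sum $o(A)\oplus o(B)$. This follows by induction on that sum, because $(A\cup B)/a\subseteq(A/a)\cup B$ for $a\in A$, and symmetrically. The ordinals below $\omega^{\beta+1}$ are closed under $\oplus$, which gives the claim.

(c) If $o(A)=\infty$, take the first term of an infinite bad sequence. Otherwise $o(A)>\omega^\xi$, so $o(A/a)+1>\omega^\xi$ for some $a$. ∎

By (b), $\dim(Q\times S)=\dim S$ for every finite non-empty quasi-order $Q$. Control states therefore do not affect the dimension.

### 2.2 Markov Kernels

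Let $\mathrm{Dist}(S)$ be the set of probability distributions on $S$. A *kernel* is a map $P:S\to\mathrm{Dist}(S)$, and $\mu P=\sum_x\mu(x)P(x)$.

**Definition 2** ([6]). A kernel $P$ is *stochastically monotone* if $P(x)(V)\le P(x')(V)$ whenever $x\le x'$ and $V$ is upward-closed.

Taking $V={\uparrow}y$ shows that the relation $P(x)(y)>0$ is then strongly monotone, so $P$ defines a pWSTS.

For $\mu,\nu\in\mathrm{Dist}(S)$, let
$$\Delta(\mu,\nu)=\sup\{\mu(V)-\nu(V)\mid V\subseteq S\text{ upward-closed}\}\ \ge 0 .$$
This quantity vanishes exactly when $\nu$ stochastically dominates $\mu$. We write $\mu\sqsubseteq_\delta\nu$ when $\Delta(\mu,\nu)<\delta$. The terms *$\delta$-bad* and $\dim_\delta$ refer to this relation.

**Lemma 3** (see [11]). *If $P$ is stochastically monotone, then $\Delta(\mu P,\nu P)\le\Delta(\mu,\nu)$.*

*Proof.* Let $V$ be upward-closed and $f(x)=P(x)(V)$. Each set $\{f>t\}$ is upward-closed, and
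$$\mu P(V)-\nu P(V)=\int_0^1\big(\mu\{f>t\}-\nu\{f>t\}\big)\,dt\le\Delta(\mu,\nu).\qquad ∎$$

## 3 Stochastically Monotone Automata

### 3.1 Definition and Examples

**Definition 4.** A *stochastically monotone automaton* over $S$ consists of:

- a finite alphabet $\Sigma$ and a stochastically monotone kernel $P_a$ for each $a\in\Sigma$;
- an initial distribution $\iota$;
- an upward-closed set $U\subseteq S$.

For $w=a_1\cdots a_n$, put $\mu_w=\iota P_{a_1}\cdots P_{a_n}$. The automaton *recognizes $L\subseteq\Sigma^*$ with gap $\delta$* if there is a *cut-point* $\lambda$ such that
$$\mu_w(U)\ge\lambda+\delta\ \text{ for all }w\in L,\qquad \mu_w(U)\le\lambda\ \text{ for all }w\notin L .$$
Its *dimension* is $\dim S$.

When $\iota$ and all the $P_a(x)$ are point masses, each letter acts as a monotone map. The automaton is then a *deterministic WSTS* in the sense of [4].

**Example 5.** Let each letter select the reproduction laws of a $d$-type Galton–Watson process, so that a word is a sequence of environments. The kernels are stochastically monotone [6], and the automaton has dimension $d$. It is infinitely branching if some law has infinite support.

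**Example 6** (Sampling). Let $1\le c\le D$. For $j\in\mathbb Z_D$, define the *window* $W_j=\{j,\dots,j+c-1\}\subseteq\mathbb Z_D$. Every index lies in exactly $c$ windows.

Consider $D$ deterministic WSTS with the same alphabet and the same state set $T$, indexed by $\mathbb Z_D$. The *sampled automaton* has state set $\mathbb Z_D\times T^c$, where $\mathbb Z_D$ is an antichain. It draws $j$ uniformly at the start, and then runs the systems whose index is in $W_j$. It is stochastically monotone, and each system is run with probability $c/D$.

We shall see that, in terms of dimension, no use of randomness saves more than sampling can.

### 3.2 Residuals

For $L\subseteq\Sigma^*$, let $u^{-1}L=\{w\mid uw\in L\}$. Let $\mathrm{Res}(L)$ be the set of these residuals, ordered by inclusion.

**Lemma 7.** *Let a stochastically monotone automaton recognize $L$ with gap $\delta$.*

(a) *If $\Delta(\mu_u,\mu_v)<\delta$, then $u^{-1}L\subseteq v^{-1}L$.*

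(b) *If $w$ is a shortest word outside $L$, then the distributions $\mu_u$, for $u$ ranging over the prefixes of $w$ by increasing length, form a $\delta$-bad sequence.*

*Proof.* (a) If $uw\in L$, then Lemma 3 gives $\mu_{vw}(U)>\mu_{uw}(U)-\delta\ge\lambda$. Hence $vw\in L$.

(b) Let $w=vw'$, and let $u$ be a proper prefix of $v$ with $\Delta(\mu_u,\mu_v)<\delta$. By (a), the shorter word $uw'$ is outside $L$, a contradiction. ∎

If $\mathrm{Res}(L)$ is a wqo, it is the state set of a deterministic WSTS for $L$. The initial state is $L$, the letter $a$ acts by $K\mapsto a^{-1}K$, and the accepting residuals are those that contain the empty word.

Conversely, suppose that a deterministic WSTS over $T$ recognizes $L$. Send each residual to the state reached on a word that defines it. By Lemma 1(a), $o(\mathrm{Res}(L))\le o(T)$.

This is the characterization of [4]. It shows that $\dim L:=\dim\mathrm{Res}(L)$ is the least dimension of a deterministic WSTS for $L$, and is $\infty$ if there is none.

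## 4 Distributions over a Well-Quasi-Order

We cut $S$ into finitely many pieces and record, for each state, the dimension of its piece. We then show that each step of a $\delta$-bad sequence forces a mass of nearly $\delta$ into pieces of smaller dimension.

### 4.1 Blocks

**Definition 8.** A non-empty set $B\subseteq S$ is a *block* if $\dim(B\setminus{\uparrow}x)<\dim B$ for every $x\in B$. A *block partition* is a finite partition of $S$ into blocks. Its *height* maps each state to the dimension of its block.

Refining a block partition can only lower its height.

**Lemma 9.**

(a) *Every $A\subseteq S$ has a finite partition into blocks.*

(b) *Let $B$ be a block, $F\subseteq B$ a finite set, and $B^+=\{y\in B\mid x\le y\text{ for all }x\in F\}$. Then $B^+$ is a block and $\dim(B\setminus B^+)<\dim B$.*

*Proof.* (a) We argue by induction on $o(A)$. We may assume that $A$ is neither empty nor a block. Put $\beta=\dim A$, and choose $x\in A$ such that $Y=A\setminus{\uparrow}x$ has dimension $\beta$. Put $V=A\cap{\uparrow}x$. It suffices to show that $Y$ and $V$ both have smaller rank than $A$.

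Since $Y=A/x$, we have $o(Y)<o(A)$. No element of $V$ lies below an element of $Y$, so $(Y\cup V')/v=Y\cup(V'/v)$ for all $v\in V'\subseteq V$. An induction on $o(V')$ gives $o(Y\cup V')\ge o(Y)+o(V')$. As $o(V)<\omega^{\beta+1}$, we obtain
$$o(V)<\omega^\beta+o(V)\le o(Y)+o(V)\le o(A).$$

(b) The set $B\setminus B^+$ is the finite union of the sets $B\setminus{\uparrow}x$ for $x\in F$. By Lemma 1(b), it has smaller dimension than $B$, and therefore $\dim B^+=\dim B$. For $x\in B^+$, we get $\dim(B^+\setminus{\uparrow}x)\le\dim(B\setminus{\uparrow}x)<\dim B^+$. ∎

Let $\mathcal B$ be a partition of $S$ into $K$ sets, and let $\eta>0$. Two distributions are in the same *$(\mathcal B,\eta)$-cell* if the integers $\lfloor K\mu(B)/\eta\rfloor$ and $\lfloor K\nu(B)/\eta\rfloor$ agree for all $B\in\mathcal B$. There are at most $(K/\eta+1)^K$ cells. Within a cell, $\sum_B|\mu(B)-\nu(B)|\le\eta$.

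**Lemma 10.** *Let $\mu$ and $\nu$ lie in the same $(\mathcal B,\eta)$-cell, and let $\mu(F)\ge1-\eta$. For each $B\in\mathcal B$, let $B^+\subseteq B$ consist of upper bounds of $F\cap B$. Put $E=S\setminus\bigcup_BB^+$. Then*
$$\Delta(\mu,\nu)\le2\eta+\nu(E).$$

*Proof.* Let $V$ be upward-closed, and let $\mathcal C$ be the family of those $B\in\mathcal B$ that meet $F\cap V$. For $B\in\mathcal C$ we have $B^+\subseteq V$, hence $B\subseteq V\cup E$. Therefore
$$\mu(V)\le\eta+\sum_{B\in\mathcal C}\mu(B)\le2\eta+\sum_{B\in\mathcal C}\nu(B)\le2\eta+\nu(V)+\nu(E).\qquad ∎$$

### 4.2 Descent of Mass

**Lemma 11** (Descent). *Let $0<\theta<\delta$, let $\gamma,\xi$ be ordinals, and let $N\in\mathbb N$. Let $\mathcal B_0$ be a block partition, and let $M\subseteq\mathrm{Dist}(S)$ satisfy $\dim_\delta M\ge\xi+\omega^\gamma N$.*

*Then there are block partitions $\mathcal B_1,\dots,\mathcal B_N$, each refining the previous one, and a set $M'\subseteq M$ with $\dim_\delta M'\ge\xi$, with the following property. If $h_i$ denotes the height of $\mathcal B_i$ and*
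$$E_i=\{x\in S\mid h_i(x)+\omega^\gamma\le h_{i-1}(x)\},$$
*then $\nu(E_i)\ge\theta$ for all $1\le i\le N$ and all $\nu\in M'$.*

Since $h_0\ge\dots\ge h_N$, chaining the inequalities shows that
$$x\text{ lies in at least }k\text{ of the sets }E_i\ \Longrightarrow\ h_N(x)+\omega^\gamma k\le h_0(x).\tag{1}$$

*Proof.* We use induction on $\gamma$, for all values of the other parameters at once. For a given $\gamma$, it suffices to treat $N=1$. The general case follows by applying this case $N$ times, with $\xi+\omega^\gamma(N-1),\dots,\xi+\omega^\gamma,\xi$ in place of $\xi$.

*Case $\gamma=0$.* Put $\eta=(\delta-\theta)/2$. By Lemma 1(b), the intersection $C$ of $M$ with some $(\mathcal B_0,\eta)$-cell has $\dim_\delta C\ge\xi+1$. By Lemma 1(c), there is $\mu\in C$ such that
$$M'=\{\nu\in C\mid\Delta(\mu,\nu)\ge\delta\}$$
has $\dim_\delta M'\ge\xi$.

Choose a finite set $F$ with $\mu(F)\ge1-\eta$. For $B\in\mathcal B_0$, let $B^+$ be the set of upper bounds of $F\cap B$ in $B$. Using Lemma 9, let $\mathcal B_1$ consist of the blocks $B^+$ together with a partition of each $B\setminus B^+$ into blocks. Then $h_1<h_0$ on $E=S\setminus\bigcup_BB^+$, that is, $E\subseteq E_1$. For $\nu\in M'$, Lemma 10 gives $\nu(E)\ge\delta-2\eta=\theta$.

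*Case $\gamma>0$.* By ordinal division, write $h_0(x)=\omega^\gamma q(x)+r(x)$ with $r(x)<\omega^\gamma$. The function $r$ takes finitely many values. Hence there are $\sigma<\gamma$ and an integer $m\ge1$ such that $r(x)<\omega^\sigma m$ for all $x$. Choose $\theta'\in(\theta,\delta)$ and an integer $n\ge1$ with $m/n\le\theta'-\theta$.

We have $\dim_\delta M\ge\xi+\omega^\gamma\ge\xi+\omega^\sigma n$. Apply the induction hypothesis with $\sigma$, $\theta'$ and $n$. It provides a set $M'$ with $\dim_\delta M'\ge\xi$, sets $E'_1,\dots,E'_n$, and a last partition. We take this partition as $\mathcal B_1$ and call its height $h_1$.

Suppose that $x$ lies in at least $m$ of the sets $E'_i$. By (1),
$$h_1(x)+\omega^\sigma m\le h_0(x)<\omega^\gamma q(x)+\omega^\sigma m .$$
It follows that $h_1(x)<\omega^\gamma q(x)$. Hence $h_1(x)+\omega^\gamma\le\omega^\gamma q(x)\le h_0(x)$, that is, $x\in E_1$.

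We have shown that $\sum_i\mathbf 1_{E'_i}\le m+n\mathbf 1_{E_1}$. Integrating against $\nu\in M'$ gives $n\theta'\le m+n\,\nu(E_1)$. Thus $\nu(E_1)\ge\theta$. ∎

### 4.3 The Dimension of $\mathrm{Dist}(S)$

**Theorem 12.** *Let $S$ be a countable wqo, $\gamma$ an ordinal, $c\in\mathbb N$ and $D=\lfloor c/\delta\rfloor$.*

(a) *If $\dim S\le\omega^\gamma c$, then $\dim_\delta\mathrm{Dist}(S)\le\omega^\gamma D$.*

(b) *If $\dim S<\omega^\gamma(c+1)$, then $\dim_\delta\mathrm{Dist}(S)<\omega^\gamma(D+1)$.*

*In particular, $\mathrm{Dist}(S)$ contains no infinite $\delta$-bad sequence.*

*Proof.* Since $(D+1)\delta>c$, we can fix $\theta\in(0,\delta)$ with $(D+1)\theta>c$. Fix a block partition, whose height $h_0$ is at most $\dim S$ everywhere.

In each case we assume that the conclusion fails. We then find a distribution $\nu$ and $D+1$ sets of $\nu$-measure at least $\theta$, such that no state lies in more than $c$ of them. This yields $(D+1)\theta\le c$, a contradiction.

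(b) Apply Lemma 11 with $\xi=0$ and $N=D+1$. The set $M'$ has dimension at least $0$, so it contains some $\nu$. By (1), no state lies in $c+1$ of the sets $E_i$.

(a) Suppose that $\dim_\delta\mathrm{Dist}(S)\ge\omega^\gamma D+1$. First apply Lemma 11 with exponent $0$, $N=1$ and $\xi=\omega^\gamma D$. Then apply it to the resulting partition and set, with exponent $\gamma$, $N=D$ and $\xi=0$. We obtain heights $h_0\ge h_1\ge\dots\ge h_{D+1}$ and a distribution $\nu$ that gives mass at least $\theta$ to each of
$$E_1=\{h_1<h_0\},\qquad E_i=\{h_i+\omega^\gamma\le h_{i-1}\}\quad(2\le i\le D+1).$$
If $x$ lies in $k$ of the sets $E_2,\dots,E_{D+1}$, then (1) gives $\omega^\gamma k\le h_1(x)\le\omega^\gamma c$. So $k\le c$, and $k<c$ if moreover $x\in E_1$.

Finally, every wqo satisfies the hypothesis of (a) for some $\gamma$ and $c$. Hence $\dim_\delta\mathrm{Dist}(S)\ne\infty$. ∎

Adding finitely many control states makes the bound sharp over every wqo.

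**Proposition 13.** *Let $c\ge1$ and $D=\lfloor c/\delta\rfloor$. If $\dim S\ge\omega^\gamma c$, then $\dim_\delta\mathrm{Dist}(\mathbb Z_D\times S)\ge\omega^\gamma D$. In particular, equality holds when $\dim S=\omega^\gamma c$.*

*Proof.* Let $\alpha=\omega^{\omega^\gamma}$. Identify the ordinal $\alpha^k=\omega^{\omega^\gamma k}$ with the $k$-tuples of ordinals below $\alpha$, ordered lexicographically. A linear extension of $S$ of type $o(S)\ge\alpha^c$ provides a map $e:\alpha^c\to S$ such that $e(s)\le e(t)$ implies $s\le t$.

For $s=(s_0,\dots,s_{D-1})\in\alpha^D$, let $s|W_j$ be its subtuple on the window $W_j$ of Example 6, listed by increasing index in $\{0,\dots,D-1\}$. Let $\nu_s$ be uniform on the $D$ states $(j,e(s|W_j))$.

Suppose that $s>t$, and let $i$ be the first index at which they differ. Then $s|W_j>t|W_j$ for each of the $c$ windows containing $i$. The upward-closed set
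$$V=\bigcup_{j\,:\,i\in W_j}\{j\}\times{\uparrow}e(s|W_j)$$
therefore has $\nu_s(V)=c/D\ge\delta$ and $\nu_t(V)=0$. So $\nu_s\sqsubseteq_\delta\nu_t$ implies $s\le t$, and Lemma 1(a) gives the lower bound. The equality case follows from Theorem 12(a). ∎

Together, these results determine the leading Cantor term of $\dim_\delta\mathrm{Dist}(Q\times S)$ for every countable wqo $S$ and every large enough finite antichain $Q$.

**Remark 14.** Theorem 12 also applies to a single stochastically monotone pWSTS $(X_n)$. For every initial state $x$ and every $\delta$, there are $i\ge0$ and $p\ge1$ such that
$$\mathbb P_x(X_n\in V)<\mathbb P_x(X_{n+p}\in V)+\delta$$
for all $n\ge i$ and all upward-closed $V$. Indeed, the laws of the $X_n$ do not form a $\delta$-bad sequence, and Lemma 3 propagates a comparison between two of them. This is a probabilistic form of a self-covering run.

## 5 Applications

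### 5.1 Determinization

**Theorem 15.** *Let a stochastically monotone automaton of dimension at most $\omega^\gamma c$, with $c\in\mathbb N$, recognize $L$ with gap $\delta$. Then $L$ is recognized by a deterministic WSTS of dimension at most $\omega^\gamma\lfloor c/\delta\rfloor$.*

*Proof.* For each residual $K$, choose a word $u$ with $K=u^{-1}L$, and set $\varphi(K)=\mu_u$. By Lemma 7(a), $\varphi(K)\sqsubseteq_\delta\varphi(K')$ implies $K\subseteq K'$. Lemma 1(a) and Theorem 12(a) give $\dim L\le\omega^\gamma\lfloor c/\delta\rfloor$. ∎

For $c=0$, the conclusion says that $L$ has finitely many residuals, which is Rabin's theorem. For $d$ counters and $\delta>d/(d+1)$, it says that randomness saves no dimension at all.

The next result shows that the bound is optimal for counters ($\gamma=0$) and for lossy channels ($\gamma\ge1$).

**Proposition 16.** *Let $\gamma\in\mathbb N$, $c\ge1$, $|\Gamma|=\gamma+1$ and $D=\lfloor c/\delta\rfloor$. For some finite quasi-order $Q$, a stochastically monotone automaton over $Q\times(\Gamma^*)^c$ recognizes with gap $\delta$ a language of dimension exactly $\omega^\gamma D$.*

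*Proof.* A *channel* has state set $\{0<1\}\times\Gamma^*$, consisting of a flag and a content. It starts with flag $1$ and empty content, and has two operations for each $a\in\Gamma$:

- $!a$ appends $a$ to the content;
- $?a$ deletes the content up to and including its first $a$. If there is no $a$, it empties the content and sets the flag to $0$.

Both operations are monotone. Take $D$ channels, and let each input letter apply one operation to one of them. Let $L$ be the set of words after which all $D$ flags equal $1$.

Consider the sampled automaton of Example 6, accepting when its $c$ flags equal $1$. It accepts words of $L$ with probability $1$, and other words with probability at most $1-c/D\le1-\delta$.

For $v\in(\Gamma^*)^D$, let $u_v$ be a word that writes the components of $v$ into the channels, and let $r_v$ be a word that reads them. Then $u_{v'}r_v\in L$ if and only if $v\le v'$. Hence $u_v^{-1}L\subseteq u_{v'}^{-1}L$ implies $v\le v'$. By Lemma 1(a), $\dim L\ge\dim(\Gamma^*)^D=\omega^\gamma D$. Theorem 15 gives the reverse inequality. ∎

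**Corollary 17.** *If $L$ and its complement are each recognized with a positive gap by a stochastically monotone automaton, then $L$ is regular.*

*Proof.* By Theorem 15, $\mathrm{Res}(L)$ is a wqo both for inclusion and for reverse inclusion. An infinite sequence of distinct residuals would have a strictly increasing subsequence, which is bad for reverse inclusion. So $\mathrm{Res}(L)$ is finite. ∎

We now compare our model with general pWSTS and with nondeterminism.

**Proposition 18.**

(a) *If the kernels in Definition 4 are only required to define pWSTS, then every language is recognized with gap $1/2$ over $\mathbb N\times\{0<1\}$.*

(b) *Some coverability language of a nondeterministic two-counter vector addition system with states is not recognized, with any positive gap, by any stochastically monotone automaton of finite dimension.*

*Proof.* (a) Fix an injection $w\mapsto\langle w\rangle$ from $\Sigma^*$ to $\mathbb N$, and a distribution $\rho$ of full support on the state set. Put $s(w)=(\langle w\rangle,\mathbf 1_L(w))$. Start in the state of the empty word, and take $U=\mathbb N\times\{1\}$.

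From $s(w)$, the letter $a$ leads to $s(wa)$ with probability $1-2^{-|w|-3}$, and otherwise to a sample of $\rho$. From any other state, it leads to a sample of $\rho$. Every transition has positive probability, so each kernel defines a pWSTS. After reading $w$, the state is $s(w)$ with probability at least $1-\sum_{n\ge0}2^{-n-3}=3/4$.

(b) Let $L$ consist of the words
$$\#a^{i_1}b^{j_1}\cdots\#a^{i_r}b^{j_r}\,e\,a^ib^j$$
such that $(i,j)\le(i_k,j_k)$ for some $k$, where $\#$ and $e$ are separators. A two-counter system recognizes $L$ by guessing $k$, loading $(i_k,j_k)$, and decrementing after $e$.

Fix $D\ge1$, and let $T$ be the set of non-increasing tuples in $\mathbb N^D$. Since $\mathbb N^D$ is a union of $D!$ copies of $T$, we have $\dim T=D$. For $v\in T$, put $u_v=\#a^1b^{v_1}\cdots\#a^Db^{v_D}e$.

Suppose that $u_v^{-1}L\subseteq u_{v'}^{-1}L$. Testing the suffix $a^kb^{v_k}$ gives some $k'\ge k$ with $v_k\le v'_{k'}\le v'_k$. Hence $v\le v'$, and so $\dim L\ge D$. As $D$ is arbitrary, Theorem 15 concludes the proof. ∎

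Part (a) covers $\{a^nb^n\mid n\in\mathbb N\}$, whose residuals contain an infinite antichain. Theorem 15 therefore fails without stochastic monotonicity.

### 5.2 Universality

Call an automaton *effective* if each kernel defines an effective pWSTS in the sense of [6], $\iota$ is rational with finite support, and $U$ is given by a finite basis. Among the assumptions of [6], we only use that $=$ and $\le$ are decidable, that successors can be enumerated, and that transition probabilities are computable reals.

**Theorem 19.** *Given an effective stochastically monotone automaton and rationals $\lambda,\delta$ such that it recognizes a language $L$ with cut-point $\lambda$ and gap $\delta$, one can decide whether $L=\Sigma^*$.*

*Proof.* Given a word $w$ and a rational $\eta>0$, we can compute a finitely supported rational measure $\tilde\mu_w\le\mu_w$ of mass at least $1-\eta$. As in the bounded-horizon algorithm of [6], it suffices at each step to enumerate the successors of each state until a mass of $1-\eta/|w|$ is accounted for.

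Take $\eta=\delta/4$. Then $w\in L$ if and only if $\tilde\mu_w(U)>\lambda$. Moreover, the computable number
$$\tilde\Delta(u,v)=\max_{A\subseteq\mathrm{supp}\,\tilde\mu_u}\big(\tilde\mu_u({\uparrow}A)-\tilde\mu_v({\uparrow}A)\big)$$
is the supremum of $\tilde\mu_u(V)-\tilde\mu_v(V)$ over upward-closed sets $V$. It is therefore within $\delta/4$ of $\Delta(\mu_u,\mu_v)$.

We explore the tree $\Sigma^*$ in the manner of the finite reachability tree [9]. At a node $v$:

1. if $v\notin L$, answer *no*;
2. otherwise, if $\tilde\Delta(u,v)<3\delta/4$ for some proper prefix $u$ of $v$, do not expand $v$;
3. otherwise, expand $v$.

If the exploration ends without answering *no*, answer *yes*.

An infinite branch would give an infinite $(\delta/2)$-bad sequence, which Theorem 12 excludes. By König's lemma, the exploration terminates. The test in step 2 implies $\Delta(\mu_u,\mu_v)<\delta$. By Lemma 7(b), it never applies to a prefix of a shortest rejected word, so such a word is found if one exists. ∎

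For counters, the quantity $\lfloor d/\delta\rfloor$ also governs the length of counterexamples. A *unit-step automaton* is a stochastically monotone automaton over $Q\times\mathbb N^d$, with $Q$ a finite quasi-order, whose counters start at $0$ and grow by at most $1$ per transition.

Let $\ell_{d,\delta}(n)$ be the supremum of the lengths of shortest rejected words, taken over all unit-step automata with $d$ counters and $|Q|\le n$ that recognize a non-universal language with gap $\delta$.

We write $\mathfrak F_k$ for the classes of the fast-growing hierarchy, as in [8]. The class $\mathfrak F_2$ consists of the elementary functions, and $\bigcup_k\mathfrak F_k$ of the primitive recursive ones. We use the following case of [8, Proposition 5.2].

> Let $k\ge1$, and let $f\in\mathfrak F_2$ be monotone with $f(x)\ge\max(1,x)$. The bad sequences $z_0,z_1,\dots$ in $\mathbb N^k$ with $\|z_t\|_\infty<f(t+n)$ for all $t$ have length bounded by a function of $n$ in $\mathfrak F_{k+1}$.

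Define the Ackermann functions by $\mathrm{Ack}_0(n)=n+1$ and $\mathrm{Ack}_{i+1}(n)=\mathrm{Ack}_i^{\,n+1}(1)$, where the exponent denotes iteration. For $i\ge3$, the function $\mathrm{Ack}_i$ eventually exceeds every function in $\mathfrak F_{i-2}$. This follows from [8, Section 5.2], in whose notation $\mathrm{Ack}_i(n)=A_{i-1}(n+3)-3$.

**Theorem 20.** *Fix $d\ge1$ and $\delta\in(0,1]$, and let $D=\lfloor d/\delta\rfloor$.*

(a) *The function $\ell_{d,\delta}$ is bounded by a function in $\mathfrak F_{D+2}$.*

(b) *For some constant $C$, we have $\ell_{d,\delta}(Cn)\ge\mathrm{Ack}_{D-1}(n)$ for all $n\ge1$. Hence, if $D\ge4$, no function in $\mathfrak F_{D-3}$ bounds $\ell_{d,\delta}$.*

*Proof of (a).* Let $\mu_0,\dots,\mu_\ell$ be the distributions along a shortest rejected word. They form a $\delta$-bad sequence by Lemma 7(b), and $\mu_t$ is supported on $F_t=Q\times\{0,\dots,t\}^d$.

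Choose $\theta\in(0,\delta)$ with $(D+1)\theta>d$, and put $\eta=(\delta-\theta)/2$. Let $\mathcal B_t$ classify the states $(q,v)$ by $q$ and by the values $\min(v_i,t)$. Let $h_t(q,v)$ be the number of indices $i$ with $v_i\ge t$. Since $|\mathcal B_t|\le n(t+1)^d$, the number $N(t)$ of $(\mathcal B_t,\eta)$-cells has an elementary bound in $t+n$.

We maintain a finite family of *bags*. A bag is a triple $(M,s,k)$, where $M$ is contained in a $(\mathcal B_s,\eta)$-cell, the *level* $k$ lies in $\{0,\dots,D\}$, and
$$\textstyle\int h_s\,d\nu\le d-(D-k)\theta\quad\text{for all }\nu\in M .$$
At time $t$, every bag has $s\le t$, and each of $\mu_t,\dots,\mu_\ell$ lies in some bag. At time $0$, the bags are the $(\mathcal B_0,\eta)$-cells, with $s=0$ and level $D$.

At time $t\le\ell$, choose a bag $(M,s,k)$ containing $\mu_t$. Put $M'=\{\nu\in M\mid\Delta(\mu_t,\nu)\ge\delta\}$. This set contains every $\mu_j\in M$ with $j>t$.

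For $B\in\mathcal B_s$, let $B^+=\{x\in B\mid h_{t+1}(x)=h_s(x)\}$. In a state of $B^+$, every counter that is not fixed by $B$ exceeds $t$. So $B^+$ consists of upper bounds of $F_t\cap B$. For $\nu\in M'$, Lemma 10 gives $\nu\{h_{t+1}<h_s\}\ge\theta$. Since $h_{t+1}\le h_s$, it follows that
$$\textstyle\int h_{t+1}\,d\nu\le d-(D-k+1)\theta .$$

If $k=0$, the right-hand side is negative, so $M'$ is empty and we delete the bag. Otherwise we replace the bag by the intersections of $M'$ with the $(\mathcal B_{t+1},\eta)$-cells, each with $s=t+1$ and level $k-1$. In both cases the invariant is preserved.

Let $z_t\in\mathbb N^{D+1}$ count the bags of levels $D,\dots,0$ at time $t$. These vectors decrease strictly in the lexicographic order, so $z_0,\dots,z_\ell$ is bad. The entries of $z_t$ are at most $\sum_{s\le t}N(s)$. This is less than $f(t+n)$ for a monotone elementary function $f$ that depends only on $d$ and $\delta$. The quoted bound, with $k=D+1$, concludes the proof.

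*Proof of (b).* We combine sampling with the classical weak computation of Ackermann functions (compare [10, 14]). A *flagged counter* has state set $\{0<1\}\times\mathbb N$ and starts at $(0,0)$. It has three monotone operations:

- $\mathsf{inc}$ adds $1$;
- $\mathsf{dec}$ subtracts $1$ if the value is positive;
- $\mathsf{zero}$ raises the flag if the value is positive.

Take $D$ flagged counters $x,y_1,\dots,y_{D-1}$, and let each letter apply one operation to one of them. Define regular languages by $R_0=\mathsf{inc}(x)$ and
$$R_{i+1}=\big(\mathsf{dec}(x)\,\mathsf{inc}(y_{i+1})\big)^*\ \mathsf{zero}(x)\ \mathsf{inc}(x)\ \mathsf{inc}(y_{i+1})\ \big(\mathsf{dec}(y_{i+1})\,R_i\big)^*\ \mathsf{zero}(y_{i+1}).$$
Words of $R_i$ do not touch $y_j$ for $j>i$. From any counter values, some word of $R_i$ raises no flag: repeat each loop until the counter it decrements is zero.

We claim that a word of $R_i$ that starts from $x\ge m$ and raises no flag ends with $x\ge\mathrm{Ack}_i(m)$. This is clear for $i=0$. In a word of $R_{i+1}$, the first test forces at least $m$ iterations of the first loop. The second loop thus starts with $x=1$ and $y_{i+1}\ge m+1$, and the last test forces at least $m+1$ iterations of it. By induction, and since $\mathrm{Ack}_i(z)>z$ for all $z$, the final value of $x$ is at least $\mathrm{Ack}_i^{\,m+1}(1)$. This proves the claim.

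Let $R=\mathsf{inc}(x)^nR_{D-1}$. Let $L$ consist of the words that lie outside $R$ or raise a flag. The complement of $L$ is non-empty. By the claim, each of its words brings $x$ to at least $\mathrm{Ack}_{D-1}(n)$, and so has at least that length.

Now sample $d$ of the $D$ counters as in Example 6. In parallel, run a deterministic finite automaton for $R$, which has $n+O(1)$ states for fixed $D$. Accept if the word is outside $R$ or a sampled flag is raised. This is a unit-step automaton with $O(n)$ control states. It accepts words outside $L$ with probability $0$, and words of $L$ with probability at least $d/D\ge\delta$.

The last assertion of (b) holds because $\mathfrak F_{D-3}$ is closed under linear substitution. ∎

For a fixed number of counters and a fixed gap, shortest counterexamples thus have primitive recursive length. With nondeterminism this fails already for one counter, where universality is Ackermann-complete [10].

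## 6 Conclusion and open problems

With a positive gap on all words, stochastically monotone automata recognize exactly the languages of deterministic WSTS. Randomness can reduce the dimension, but only by the factor that sampling already achieves: $d$ counters with gap $\delta$ are worth at most $\lfloor d/\delta\rfloor$ deterministic dimensions, and sometimes exactly that many. The same number locates the length of counterexamples to universality for unit-step automata, up to a few levels of the fast-growing hierarchy.

We leave three questions open. First, our deterministic system lives on the wqo of residuals, and we do not know when an automaton over $Q\times\mathbb N^d$ can be determinized over $Q'\times\mathbb N^{\lfloor d/\delta\rfloor}$ itself. Second, when $\dim S$ has several Cantor terms, we determine only the leading term of $\dim_\delta\mathrm{Dist}(Q\times S)$. Third, the exact level of $\ell_{d,\delta}$ within the range given by Theorem 20 is unknown.

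**Use of AI.** This paper was written by an AI system. Its proofs have not been refereed or machine-checked.
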